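# The possible shapes of spectral flow on the manifold of SPD matrices

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we ask which pictures can arise when the log-eigenvalues of symmetric positive-definite (SPD) matrices are plotted along a geodesic path. We answer this question to leading order, for matrices of arbitrary size. The $K$ leading trajectories are governed by a single rule: for all $j\le k\le K$, the $j$th largest slope among the first $k$ trajectories never decreases. Every diagram with slopes at most $L$ lies within $C_K\sqrt{L\log L}$ of a family of ordered curves that obeys the rule, and every such family lies within $C_K\sqrt L$ of a diagram. For the entire spectrum, we show that the density of the log-eigenvalues, blurred by a fixed logistic kernel, solves a kinetic equation exactly. We then prove that this equation is the only constraint on the large-scale limits of the density.

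## 1 Introduction

Two aligned datasets acquired by different sensors are often summarized by two SPD kernel matrices. Katz, Lederman and Talmon [1] proposed to compare the datasets by joining the kernels with a geodesic path and plotting the logarithms of the leading eigenvalues along it. They called the plot an *eigenvalue flow diagram* (EVFD), and they showed that an eigenvector shared by the two kernels appears in it as a straight line.

Much less is known about the other trajectories, although the method relies on interpreting their shapes. Here we take up a question that precedes any such interpretation: **which families of curves are EVFDs?**

Kernel matrices are large and badly conditioned. We therefore look for an answer that is uniform in the size of the matrices and accurate when the logarithmic range of the diagram is large. The answer has a mechanical description. The log-eigenvalues behave like particles that move at constant velocities and interact in one way only: a faster particle may trade places with a slower particle above it, however far apart they are.

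The paper makes three contributions. (i) We characterize the $K$ leading trajectories by a monotonicity rule for their sorted slopes, with error bounds in both directions that do not depend on the size of the matrices. (ii) We derive an exact kinetic equation for the blurred spectral density along any geodesic path. (iii) We show that the solutions of this equation are precisely the large-scale limits of such densities.

## 2 Related work

The behavior of common and nearly common eigenvectors along the geodesic path was studied in [1, 2]. For the related interpolation $\mathbf A^{1-t}\mathbf B^t$, Arbel, Steinerberger and Talmon [3] proved a generic converse and a stability bound. These works concern straight trajectories.

General constraints on the spectrum include log-majorization [4] and the Horn inequalities for geometric means [5]. They compare three points of the path, and they hold equally for log-Euclidean interpolation. Section 5.2 gives a picture that satisfies all of them and yet is far from every EVFD.

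The closest earlier work comes from metric geometry. For a fixed matrix size, rescaled limits of the SPD manifold are Euclidean buildings [6]. Kapovich and Millson [7], building on Littelmann's path model [8], proved that the projections of geodesics in a discrete building to a Weyl chamber are exactly the *Hecke paths*. Our exchange systems are such paths for $GL_n$, without the lattice conditions. The role of the Bruhat order and the idea of realizing a path one fold at a time come from [7]. That theory fixes the dimension and yields piecewise linear paths. Here the dimension may grow arbitrarily fast relative to the scale, so curved trajectories and continuous densities occur, and our proofs of necessity use different methods.

We also borrow several tools. The first is volume sampling [9] and its negative dependence properties [10]. The second is isolation by random weights [11], with exponential weights as in [12]. Finally, the form of our kinetic equation is modeled on the kinetic formulation of conservation laws [13], and the time splitting in its analysis resembles Brenier's transport-collapse scheme [14].

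## 3 Preliminaries

### 3.1 Geodesic paths

Let $\mathcal P(n)$ be the set of $n\times n$ real SPD matrices, and let $\mathbf K_1,\mathbf K_2\in\mathcal P(n)$. Write $\mathbf K_1^{-1/2}\mathbf K_2\mathbf K_1^{-1/2}=\mathbf Oe^{\mathbf D}\mathbf O^\top$, where $\mathbf O$ is orthogonal and $\mathbf D=\operatorname{diag}(d_1,\dots,d_n)$. With $\mathbf G=\mathbf K_1^{1/2}\mathbf O$, the affine-invariant geodesic path from $\mathbf K_1$ to $\mathbf K_2$ is
$$\gamma(t)=\mathbf Ge^{t\mathbf D}\mathbf G^\top,\qquad 0\le t\le1. \tag{1}$$
Conversely, (1) is a geodesic path for every invertible $\mathbf G$ and real diagonal $\mathbf D$ [15]. We call $d_1,\dots,d_n$ the *velocities*. In operator norm, $\|\mathbf D\|\le\|\log\mathbf K_1\|+\|\log\mathbf K_2\|$.

### 3.2 Determinantal measures

Let $\mathbf X$ be an $n\times n$ positive semidefinite matrix of rank at least $K$. For $k\le K$, let $S_k$ be a random $k$-element subset of $\{1,\dots,n\}$, where the probability of $S$ is proportional to the principal minor $\det\mathbf X_S$. These laws are the fixed-size conditionings of a strongly Rayleigh measure. We use two consequences from [10, Section 4], the second combined with Strassen's coupling theorem.

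- **(D1)** For $j\ne l$, the events $\{j\in S_k\}$ and $\{l\in S_k\}$ have nonpositive covariance.
- **(D2)** The sets can be coupled so that $S_1\subset S_2\subset\dots\subset S_K$.

## 4 Problem formulation

Let $u_1(t)\ge\dots\ge u_n(t)$ be the logarithms of the eigenvalues of $\gamma(t)$. A *$K$-diagram* is a curve $u=(u_1,\dots,u_K)$ obtained in this way from a pair of matrices of any size $n\ge K$. Unlike [1], we retain the first trajectory. A curve *has slopes at most $L$* if each component is $L$-Lipschitz. Distances between curves are measured by
$$\|u-y\|_\infty=\max_{k,t}|u_k(t)-y_k(t)|.$$

Our goal is to describe the set of all $K$-diagrams, and likewise the set of all curves of spectral densities $\frac1n\sum_k\delta_{u_k(t)}$. This covers the fixed-rank variant used in [1], whose nonzero eigenvalues are those of a geodesic path of smaller matrices.

One might expect normalized Gaussian kernels to produce fewer shapes than general SPD matrices. The following flat-limit observation shows that they do not.

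**Proposition 4.1.** *Let $u$ be a $K$-diagram and let $\epsilon>0$. There are two aligned datasets whose Gaussian kernels, normalized as in [1], have trajectories $2,\dots,K+1$ within $\epsilon$ of $u_1+c,\dots,u_K+c$, for some constant $c$.*

## 5 The leading trajectories

### 5.1 Admissible curves

For $v,v'\in\mathbb R^K$, write $v\preceq v'$ if, for all $j\le k\le K$, the $j$th largest of $v_1,\dots,v_k$ is at most the $j$th largest of $v'_1,\dots,v'_k$. Equivalently, $N_{k,w}(v)\le N_{k,w}(v')$ for all $k$ and all real $w$, where
$$N_{k,w}(v)=\#\{i\le k: v_i>w\}.$$
On the rearrangements of a fixed vector, this is the Bruhat order [16]. The relation is closed, it orders the partial sums, and it is preserved when a nondecreasing function is applied to all entries.

A curve $y:[0,1]\to\mathbb R^K$ is *admissible* if $y_1\ge\dots\ge y_K$ and
$$y(t)=y(0)+\int_0^tv(s)\,ds,\qquad\text{where } v(s)\preceq v(t)\text{ whenever } s\le t .$$

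The basic examples come from *exchange systems*. Such a system consists of finitely many particles on a line, each with a constant velocity, and finitely many exchanges at times in $(0,1)$. In an exchange, two particles with different velocities trade positions. This is allowed only if the faster one is not above the slower one.

### 5.2 Illustrative toy example

Put $s=t-\frac12$ and consider the geodesic path
$$\gamma(t)=\mathbf G\begin{pmatrix}e^{-Ls}&0\\0&e^{Ls}\end{pmatrix}\mathbf G^\top,\qquad \mathbf G=\begin{pmatrix}e^{L/2}&e^{L/2}\\0&e^{-L/2}\end{pmatrix}.$$
Its determinant is $1$ and its trace is $2e^L\cosh(Ls)+e^{-L+Ls}$. Hence $u_1=-u_2=L(1+|s|)+O(1)$. At the midpoint, the trajectories trade slopes, from $(-L,L)$ to $(L,-L)$, while they are about $2L$ apart. This is a single exchange.

In contrast, the log-Euclidean path $\exp\left(L\begin{pmatrix}t&1\\1&-t\end{pmatrix}\right)$ has the trajectories $Ly$, where
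$$y_1(t)=-y_2(t)=\sqrt{1+t^2}. \tag{2}$$
Since $y$ is the spectrum of a linear pencil, it satisfies the Horn inequalities at every three times. It is not admissible, because the smaller of its two slopes decreases. By Corollary 5.2 below, for large $L$ the curve $Ly$ is at distance at least $cL$ from every $2$-diagram with slopes $O(L)$, whatever the size of the matrices.

### 5.3 Analysis

We now state the main result. All proofs are collected in Appendix A.

**Theorem 5.1.** *For every $K$ there is a constant $C_K$ such that the following hold for all $L\ge2$.*

*(i) For every $K$-diagram $u$ with slopes at most $L$, there is an admissible curve $y$ with*
$$\|u-y\|_\infty\le C_K\sqrt{L\log L}.$$

*(ii) For every admissible curve $y$ with slopes at most $L$, there is a $K$-diagram $u$, of matrices of size $K(\lceil\sqrt L\rceil+1)$, with*
$$\|u-y\|_\infty\le C_K\sqrt L.$$

The number $L$ in (i) is read from the plotted curves. Nothing is assumed about the size of the kernels, their small eigenvalues, or their spectral gaps.

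**Corollary 5.2.** *A curve $y$ is a uniform limit of rescaled $K$-diagrams $u^{(i)}/L_i$, where $L_i\to\infty$ and $u^{(i)}$ has slopes $O(L_i)$, if and only if $y$ is admissible. A continuously differentiable curve is admissible if and only if its components are ordered and each of them is convex.*

Log-majorization gives the convexity of the sums $u_1+\dots+u_k$. Corollary 5.2 shows that in a smooth large-scale picture each trajectory is convex on its own. The first toy example shows that concave corners are nevertheless possible.

The construction also bears on the use of curvature to detect non-common components.

**Corollary 5.3.** *Let $y$ be admissible, with $y_1>\dots>y_K$ on $[0,1]$. There is $c>0$ such that, for large $L$, the curve $Ly$ is within $O(\sqrt L)$ of the diagram of two matrices whose $K$ leading unit eigenvectors agree up to $e^{-cL}$.*

Thus strongly curved trajectories may belong to eigenvectors that are common to very high accuracy. This is consistent with the perturbation bound of [1], whose constant depends on the smallest eigenvalues.

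## 6 The entire spectrum

To describe all $n$ trajectories at once, we pass to a continuum of particles. Let $W_1$ denote the Wasserstein distance. A $W_1$-continuous curve $(\rho_t)_{t\in[0,1]}$ of probability measures on $\mathbb R$ is an *exchange flow* if, for some $V$, there exist

- a measurable family of probability measures $f_t$ on $\mathbb R\times[-V,V]$, with first marginal $\rho_t$ for almost every $t$, and
- a finite measure $m\ge0$ on $(0,1)\times\mathbb R\times[-V,V]$,

such that, as distributions on $(0,1)\times\mathbb R^2$,
$$\partial_tf+v\,\partial_xf=\partial_x\partial_vm. \tag{3}$$
The left-hand side describes free motion with position $x$ and velocity $v$. One exchange changes $f$ by a positive multiple of $\partial_x\partial_v$ applied to the indicator of a rectangle, which explains the right-hand side.

Let $\ell(x)=e^x/(1+e^x)^2$ be the logistic density.

**Theorem 6.1.** *For all $n$ and all $\mathbf K_1,\mathbf K_2\in\mathcal P(n)$, the densities $\frac1n\sum_k\ell(x-u_k(t))$ form an exchange flow. Explicitly, let*
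$$\mathbf X_t=e^{t\mathbf D/2}\mathbf G^\top\mathbf Ge^{t\mathbf D/2},\qquad \mathbf M(t,x)=\mathbf X_t(\mathbf X_t+e^x\mathbf I)^{-1}.$$
*Then (3) holds with*
$$f=-\frac1n\sum_j\partial_xM_{jj}\,\delta_{d_j}(v),\qquad m=\frac1n\sum_{d_j>d_l}M_{jl}^2\,(d_j-d_l)\,\mathbf 1_{\{d_l<v<d_j\}}.$$
*The total mass of $m$ is $\frac1n\operatorname{tr}\big[\mathbf D(\log\mathbf X_1-\log\mathbf X_0-\mathbf D)\big]$. It vanishes if and only if $\mathbf K_1$ and $\mathbf K_2$ commute.*

This statement has no error term, and the width of the blur is the same for all matrices. At large scale the blur disappears, and (3) is the only constraint that remains.

**Theorem 6.2.** *Let $(\rho_t)$ be a $W_1$-continuous curve of probability measures supported in one bounded interval. The following are equivalent.*

*(i) $(\rho_t)$ is an exchange flow.*

*(ii) There are numbers $L_i\to\infty$ and pairs of SPD matrices, of arbitrary sizes $n_i$ and with logarithms of norm $O(L_i)$, such that*
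$$\sup_t\,W_1\Big(\frac1{n_i}\sum_{k=1}^{n_i}\delta_{u_k^{(i)}(t)/L_i},\ \rho_t\Big)\to0 .$$

## 7 Conclusions

We determined, to leading order, which pictures are EVFDs. The leading trajectories are the ordered curves whose sorted slopes never decrease, and the spectral densities are the exchange flows. Neither description depends on the size of the kernels.

Three questions remain open. First, we do not claim that the errors in Theorem 5.1 are optimal, and we know no obstruction to a bound that depends on $K$ alone. In particular, the theorem does not resolve features of size $O(1)$, such as avoided crossings. Second, the construction behind Theorem 6.2 gives no rate. Third, we allowed all datasets, and it remains to be determined which admissible curves arise under the product-manifold model of [1].

# Appendix

## A Proofs

### A.1 Two lemmas on exchanges

The first lemma is the classical criterion for the Bruhat order [16, Chapter 2]. We include a proof that allows repeated entries.

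**Lemma A.1.** *Let $v\preceq v'$ in $\mathbb R^n$, where $v'$ is a rearrangement of $v$. Then $v$ can be turned into $v'$ by at most $n^2$ transpositions, each moving the larger of two entries to the earlier index. Each such transposition is an increase for $\preceq$.*

*Proof.* Let $a$ be the first index at which the vectors differ, so that $v_a<v'_a$. Let $b>a$ be the first index with $v_a<v_b\le v'_a$. It exists because $v'_a$ occurs in $v$ after index $a$.

Transposing $v_a$ and $v_b$ raises $N_{k,w}$ by one when $a\le k<b$ and $v_a\le w<v_b$, and changes no other count. For such $k$ and $w$, none of $v_a,\dots,v_k$ lies in $(w,v'_a]$, whereas $v'_a$ does. Hence
$$N_{k,w}(v')-N_{k,w}(v)\ge1+N_{k,v'_a}(v')-N_{k,v'_a}(v)\ge1,$$
and the new vector is still $\preceq v'$. The step raises $v_a$ and fixes the earlier entries, so each index is treated at most $n$ times. ∎

**Lemma A.2.** *Consider an exchange system with $n$ particles and $J$ exchanges. Suppose that distinct velocities differ by at least $\Delta$, that the exchange times are at least $h$ apart, and that $\Delta h\ge9$. Then there is a geodesic path in $\mathcal P(n)$, with the same velocities, whose trajectories are within $3(J+1)$ of the sorted positions on $[0,1]$.*

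*Proof.* Let $\mathbf D$ be the diagonal matrix of the velocities. For a matrix $\mathbf B$, put $\mathbf B[s]=e^{-s\mathbf D/2}\mathbf Be^{s\mathbf D/2}$, which has entries $B_{ij}e^{s(d_j-d_i)/2}$. Let $\mathfrak p$ and $\mathfrak q$ be the spaces of matrices supported on $\{(i,j):d_j\ge d_i\}$ and $\{(i,j):d_j<d_i\}$. Both are closed under products, and
$$\|\mathbf B[s]\|_F\le\|\mathbf B\|_F\quad(\mathbf B\in\mathfrak p,\ s\le0),\qquad \|\mathbf B[s]\|_F\le e^{-s\Delta/2}\|\mathbf B\|_F\quad(\mathbf B\in\mathfrak q,\ s\ge0). \tag{4}$$

If $\|\mathbf E\|_F\le\frac1{10}$, there are $\mathbf B\in\mathfrak p$ and $\mathbf Q\in\mathfrak q$, of Frobenius norm at most $\frac19$, such that
$$(\mathbf I+\mathbf E)(\mathbf I+\mathbf B)=\mathbf I+\mathbf Q. \tag{5}$$
Indeed, take for $\mathbf B$ the fixed point of the contraction $\mathbf B\mapsto-\pi_{\mathfrak p}(\mathbf E+\mathbf{EB})$, and put $\mathbf Q=\pi_{\mathfrak q}(\mathbf E+\mathbf{EB})$. Here $\pi_{\mathfrak p}$ and $\pi_{\mathfrak q}$ are the coordinate projections.

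Let $\tau_1<\dots<\tau_J$ be the exchange times, and put $\tau_0=0$ and $\tau_{J+1}=1$. Let $\mathbf Z_a(t)$ be the diagonal matrix of the positions after $a$ exchanges, extended to all $t$ by free motion. We construct matrices $\mathbf G_a$ such that, for all $t$,
$$\mathbf G_ae^{t\mathbf D/2}=\mathbf R_a\,e^{\mathbf Z_a(t)/2}\,\mathbf C_a[t-\tau_a], \tag{6}$$
where $\|\mathbf R_a^{\pm1}\|\le2^a$, and $\mathbf C_a^{\pm1}-\mathbf I$ lie in $\mathfrak q$ and have Frobenius norm at most $2$. We start from $\mathbf G_0=e^{\mathbf Z_0(0)/2}$ and $\mathbf R_0=\mathbf C_0=\mathbf I$.

Suppose that the $a$th exchange involves particles $i$ and $j$, with $d_i<d_j$ and positions $z_i\ge z_j$. Put $\mathbf C=\mathbf C_{a-1}[\tau_a-\tau_{a-1}]$ and $\mathbf U=\mathbf I+e_ie_j^\top$. By (4), $\|\mathbf C-\mathbf I\|_F\le2e^{-9/2}\le\frac1{40}$. Applying (5) to $\mathbf E=\mathbf U^{-1}(\mathbf C-\mathbf I)\mathbf U$ gives
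$$\mathbf C\mathbf T_a=\mathbf U(\mathbf I+\mathbf Q),\qquad\text{where }\mathbf T_a=\mathbf U(\mathbf I+\mathbf B).$$
The matrices $\mathbf T_a^{\pm1}-\mathbf I$ lie in $\mathfrak p$ and have Frobenius norm at most $2$. Define $\mathbf G_a=\mathbf G_{a-1}\mathbf T_a[-\tau_a]$. Then
$$\mathbf G_ae^{\tau_a\mathbf D/2}=\mathbf R_{a-1}\,e^{\mathbf Z_{a-1}(\tau_a)/2}\,\mathbf U(\mathbf I+\mathbf Q).$$
With $\alpha=e^{z_i/2}\ge\beta=e^{z_j/2}$, we have, in the coordinates $(i,j)$,
$$\begin{pmatrix}\alpha&0\\0&\beta\end{pmatrix}\begin{pmatrix}1&1\\0&1\end{pmatrix}=\begin{pmatrix}0&1\\-1&\beta/\alpha\end{pmatrix}\begin{pmatrix}\beta&0\\0&\alpha\end{pmatrix}\begin{pmatrix}1&0\\1&1\end{pmatrix}.$$
The first factor on the right and its inverse have norm at most $2$. We absorb it into $\mathbf R_a$ and set $\mathbf C_a=(\mathbf I+e_je_i^\top)(\mathbf I+\mathbf Q)$, which satisfies the required bounds. This gives (6) at $t=\tau_a$, and hence for all $t$.

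Finally, for $\tau_a\le t\le\tau_{a+1}$,
$$\mathbf G_Je^{t\mathbf D/2}=\mathbf R_a\,e^{\mathbf Z_a(t)/2}\,\mathbf C_a[t-\tau_a]\,\mathbf T_{a+1}[t-\tau_{a+1}]\cdots\mathbf T_J[t-\tau_J].$$
By (4), each bracketed factor and its inverse have norm at most $3$. The singular values therefore differ from those of $e^{\mathbf Z_a(t)/2}$ by a factor of at most $3^{J+1}$. Since $2\log3<3$, the path $\mathbf G_Je^{t\mathbf D}\mathbf G_J^\top$ has the required property. ∎

### A.2 The leading trajectories

In this subsection, $C$ denotes constants that depend only on $K$.

**Proof of Theorem 5.1(i).** We may assume that $L$ is large in terms of $K$, since otherwise the constant curve $u(0)$ suffices. Put
$$\delta=\sqrt{L\log L},\qquad \epsilon=\delta/L,\qquad F_k=u_1+\dots+u_k .$$
We will represent the slopes of a nearby curve as the mean of a random vector, and then show that this vector is nearly deterministic at most times.

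*Step 1: reducing the rank.* Let $N=\lceil L\rceil$. Let the columns of $\mathbf W$ be an orthonormal basis of the span of the $K$ leading eigenvectors of all the matrices $\gamma(a/N)$, $0\le a\le N$. Then $\mathbf H=\mathbf W^\top\mathbf G$ has full row rank $r$, with $K\le r\le K(N+1)$.

Let $\tilde F_k(t)$ be the sum of the $k$ largest log-eigenvalues of $\mathbf He^{t\mathbf D}\mathbf H^\top$. By interlacing, $\tilde F_k\le F_k$, with equality at the grid points $a/N$. By the Cauchy–Binet formula,
$$\tilde F_k(t)=\max_{\mathbf V}\ \log\sum_{|S|=k}\det(\mathbf V^\top\mathbf H_{\cdot,S})^2\,e^{t\sum_{j\in S}d_j},$$
where $\mathbf V$ ranges over orthonormal $k$-frames. Hence $\tilde F_k$ is convex. On each grid cell it lies above the extension of the chord of an adjacent cell, and that chord has slope at most $kL$ in absolute value. It follows that $|\tilde F_k-F_k|\le2k$.

*Step 2: random slopes.* Let $c_j=\lfloor d_j\rfloor$ and $\mathbf P=\mathbf H^\top\mathbf H$. Given weights $\zeta_c\ge0$ for $c\in\mathbb Z$, to be chosen in Step 3, define
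$$\Phi_k(t)=\log\sum_{|S|=k}\det(\mathbf P_S)\prod_{j\in S}e^{tc_j+\zeta_{c_j}} .$$
The sum is the $k$th elementary symmetric function of the eigenvalues of the $r\times r$ matrix $\mathbf H\operatorname{diag}(e^{tc_j+\zeta_{c_j}})\mathbf H^\top$. Therefore
$$|\Phi_k-F_k|\le k\big(3+\log r+\max_c\zeta_c\big). \tag{7}$$

For each $t$, draw $S_k$ with probabilities proportional to the terms of this sum, and couple the sets by (D2). Let $\xi_k=c_j$, where $j$ is the element of $S_k\setminus S_{k-1}$ and $S_0=\emptyset$. The mean and variance of $\xi_1+\dots+\xi_k$ are $\Phi_k'$ and $\Phi_k''$. Put $\Phi_0=0$, $\Psi=\sum_{k\le K}\Phi_k$ and $\bar v=\mathbb E\xi$. Then
$$\bar v_k=\Phi_k'-\Phi_{k-1}',\qquad \mathbb E\|\xi-\bar v\|_2^2\le4\Psi''. \tag{8}$$

Let $\kappa_{jl}$ be the covariance of the events $\{j\in S_k\}$ and $\{l\in S_k\}$. Since $|S_k|$ is fixed, $\sum_l\kappa_{jl}=0$. Using this, the symmetry of $\kappa$, and (D1), we obtain
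$$\frac d{dt}\mathbb EN_{k,w}(\xi)=\sum_{j:\,c_j>w}\sum_l\kappa_{jl}(c_l-c_j)=\sum_{c_j>w\ge c_l}\kappa_{jl}(c_l-c_j)\ge0. \tag{9}$$

*Step 3: choosing the weights.* Let $n_{k,c}=\#\{j\in S_k:c_j=c\}$, and put
$$\eta(t)=\sum_{k\le K}\ \sum_{|c|\le L^2}\operatorname{Var}(n_{k,c}).$$
For $|c|\le L^2$, draw the $\zeta_c$ independently from the exponential law with rate $\epsilon$. Set the other weights to zero.

As a function of $\zeta_c$, the mean $\mathbb En_{k,c}$ lies in $[0,k]$ and has derivative $\operatorname{Var}(n_{k,c})$. Integration by parts against the exponential density gives
$$\mathbb E_\zeta\operatorname{Var}(n_{k,c})\le\epsilon\,\mathbb E_\zeta\mathbb En_{k,c}.$$
Summing over $c$ and $k$, we get $\mathbb E_\zeta\,\eta(t)\le K^2\epsilon$. By Markov's inequality and a union bound, each of the inequalities
$$\int_0^1\eta\,dt\le3K^2\epsilon,\qquad \max_c\zeta_c\le\epsilon^{-1}\log(9L^2) \tag{10}$$
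holds with probability at least $\frac23$. We fix weights that satisfy both.

Since $\epsilon^{-1}\log L=\delta$, (7) now gives $|\Phi_k-F_k|\le C\delta$. The function $\Phi_k$ is convex and $F_k$ is $kL$-Lipschitz. Comparing with chords of length $\epsilon$, we find that on $I=[\epsilon,1-\epsilon]$,
$$|\Phi_k'|\le CL,\qquad\text{and hence}\qquad\int_I\Psi''\,dt\le CL. \tag{11}$$

*Step 4: rounding.* Call $t\in I$ *good* if $\eta(t)\le\frac1{16K}$ and $\Psi''(t)\le L^2$. The good set is closed. By (10) and (11), its complement in $[0,1]$ has measure at most $C\epsilon<1$.

Let $t$ be good, and let $\xi'$ be an independent copy of $\xi$. By (8) and (11), $\mathbb E\|\xi\|_2^2\le CL^2$, so $\mathbb P(\|\xi\|_\infty>L^2)\le C/L^2$. If $\xi\ne\xi'$ and both vectors are bounded by $L^2$, then one of the integers $n_{k,c}$ with $|c|\le L^2$ differs between the two copies. Hence
$$\mathbb P(\xi\ne\xi')\le2\eta(t)+C/L^2\le\frac1{4K}.$$
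Consequently $\xi$ takes some value $v(t)$ with probability at least $1-\frac1{4K}$. This has two consequences:
$$\big|N_{k,w}(v(t))-\mathbb EN_{k,w}(\xi)\big|\le\tfrac14,\qquad \|v(t)-\bar v(t)\|_2\le3\sqrt{\Psi''(t)}\le3L .$$
The counts $N_{k,w}(v(t))$ are integers. The first bound and (9) therefore imply that $v(s)\preceq v(t)$ for all good $s\le t$.

Extend $v$ to $[0,1]$ by using its value at the latest preceding good time, or at the first good time if there is none. The extension is nondecreasing for $\preceq$ and is bounded by $CL$. Treating good and other times separately,
$$\int_I\|v-\bar v\|_2\,dt\le3\Big(\int_I\Psi''dt\Big)^{1/2}+CL\epsilon\le C\delta .$$
Let $z(t)=u(\epsilon)+\int_\epsilon^tv$. Since $\bar v_k$ is the derivative of $\Phi_k-\Phi_{k-1}$, which is within $C\delta$ of $u_k$, we have $|z_k-u_k|\le C\delta$ on $I$. Outside $I$, both curves move by at most $CL\epsilon=C\delta$. Thus $E:=\|z-u\|_\infty\le C\delta$.

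The curves $y_k=z_k-2kE$ are ordered, because the $u_k$ are. So $y$ is admissible, and $\|y-u\|_\infty\le(2K+1)E$. ∎

**Proof of Theorem 5.1(ii).** Let $v$ be the slope function of $y$. Clipping its entries, we may assume that $\|v(t)\|_\infty\le L$ for every $t$. Put
$$N=\lceil\sqrt L\rceil,\qquad h=\frac1{N(4K^2+1)},\qquad \Delta=\frac9h\le C\sqrt L .$$
Let $v^a$ be $v(a/N)$ with its entries rounded down to $\Delta\mathbb Z$. Then $v^a\preceq v^{a+1}$.

Let $\uparrow$ and $\downarrow$ denote increasing and decreasing rearrangement. We claim that, in $\mathbb R^{2K}$,
$$\big(v^a,(v^{a+1})^\uparrow\big)\preceq\big(v^{a+1},(v^a)^\downarrow\big). \tag{12}$$
Only the prefixes of length $K+i$, $1\le i\le K$, need checking. Put $q=N_{K,w}(v^a)$ and $q'=N_{K,w}(v^{a+1})$. The two counts are $\max(q,\,q'+q+i-K)$ and $q'+\min(i,q)$. The claim follows from $q\le q'$ and $q+i-K\le\min(i,q)$.

We describe an exchange system by its continuous *tracks*. In an exchange, two tracks trade slopes, and the upper track receives the larger slope. Take $K$ main tracks with initial slopes $v^0$. For each $a<N$, add a group of $K$ auxiliary tracks whose initial slopes, from top to bottom, are $(v^{a+1})^\uparrow$.

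By Lemma A.1, (12) is realized by at most $4K^2$ transpositions. Apply them to the slopes of the main tracks and of the $a$th group, at the times $a/N+h,\ a/N+2h,\dots$. The total number of transpositions is $J\le4K^2N$.

On the cell $[a/N,(a+1)/N]$, the slope vector $\tilde v(t)$ of the main tracks satisfies $v^a\preceq\tilde v(t)\preceq v^{a+1}$. Let $s_k$ denote the sum of the first $k$ entries. Both $s_k(\tilde v(t))$ and $s_k(v(t))$ lie between $s_k(v(a/N))-k\Delta$ and $s_k(v((a+1)/N))$. Summing over the cells gives $\int_0^1|s_k(\tilde v)-s_k(v)|\le k\Delta+2kL/N$. Therefore
$$\int_0^1|\tilde v_k-v_k|\,dt\le E:=2K\Delta+4KL/N\le C\sqrt L .$$

Start the $k$th main track at $y_k(0)-2kE$. The main tracks then remain ordered and stay within $(2K+1)E$ of $y$. Start the auxiliary tracks below them, with successive gaps $3(L+\Delta)$. All slopes are at most $L+\Delta$ in absolute value, so these gaps stay above $L$. Every transposition is thus an allowed exchange. Lemma A.2 yields a geodesic path in $\mathcal P(K(N+1))$, with an additional error of $3(J+1)\le C\sqrt L$. ∎

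**Proof of Corollary 5.2.** An admissible curve has bounded slopes, so it is a limit of the stated kind by Theorem 5.1(ii). Conversely, the proof of Theorem 5.1(i) shows that such a limit is also a limit of admissible curves with uniformly bounded slopes. The partial sums of these slopes are monotone, so by Helly's theorem a subsequence of the slope functions converges pointwise. Since $\preceq$ is closed, the limit is admissible.

Now let $v=y'$ be continuous. If each $v_k$ is nondecreasing, then $v$ is nondecreasing for $\preceq$. For the converse, let $\sigma_j(t)$ be the $j$th largest of $v_1(t),\dots,v_k(t)$. These functions are continuous and nondecreasing. For $t'>t$ close to $t$, continuity gives $v_k(t')=\sigma_j(t')$ for some $j$ with $\sigma_j(t)=v_k(t)$. Hence $v_k(t')\ge v_k(t)$. A continuous function with this property at every $t$ is nondecreasing. ∎

**Proof of Corollary 5.3.** Apply the construction in the proof of Theorem 5.1(ii) to $Ly$. Then $\|\mathbf D\|=O(L)$, and each of the $K$ leading trajectories is separated from all other trajectories by some $g\ge c'L$, with $c'>0$.

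By (1), $\gamma'=\gamma^{1/2}\mathbf A\gamma^{1/2}$, where $\mathbf A(t)$ is orthogonally similar to $\mathbf D$. For $k\le K$, first-order perturbation theory gives the derivative of the unit eigenvector $\phi_k$:
$$\phi_k'=\sum_{l\ne k}\frac{\phi_l^\top\mathbf A\phi_k}{2\sinh((u_k-u_l)/2)}\,\phi_l .$$
Hence $\|\phi_k(1)-\phi_k(0)\|_2\le\|\mathbf D\|/(2\sinh(g/2))\le e^{-cL}$. ∎

**Proof of Proposition 4.1.** Let $u$ come from the geodesic path $\alpha(t)$ between $\mathbf A_1,\mathbf A_2\in\mathcal P(n)$. Let the columns of $\mathbf Q\in\mathbb R^{(n+1)\times n}$ be an orthonormal basis of $\mathbf 1^\perp$. For $i=1,2$, take as data the rows of $\mathbf Q\mathbf A_i^{1/2}$, with the affinity $\exp(-\theta\|s-s'\|^2)$, and let $\theta\to0$.

The normalization in [1] is a diagonal congruence, and it gives
$$\mathbf K_i=\tfrac1{n+1}\boldsymbol\Lambda_i\big(\mathbf 1\mathbf 1^\top+2\theta\,\mathbf Q\mathbf A_i\mathbf Q^\top+O(\theta^2)\big)\boldsymbol\Lambda_i,\qquad \boldsymbol\Lambda_i=\mathbf I+O(\theta).$$
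Put $\lambda=2\theta/(n+1)$. In the basis $(\mathbf 1/\sqrt{n+1},\mathbf Q)$, the diagonal blocks of $\mathbf K_i$ are $1+O(\theta)$ and $\lambda\mathbf A_i+O(\theta^2)$, and the off-diagonal blocks are $O(\theta)$.

With $\mathbf T=1\oplus\lambda^{-1/2}\mathbf I$, we get $\mathbf T\mathbf K_i\mathbf T\to1\oplus\mathbf A_i$. By congruence invariance, $\mathbf T\gamma(t)\mathbf T\to1\oplus\alpha(t)$ uniformly in $t$. So $\gamma(t)$ lies between $(1\pm o(1))(1\oplus\lambda\alpha(t))$ in the positive semidefinite order. The claim follows with $c=\log\lambda$. ∎

### A.3 The entire spectrum

**Proof of Theorem 6.1.** We have $\partial_x\mathbf M=\mathbf M^2-\mathbf M$, and $\mathbf M$ decreases from $\mathbf I$ to $0$ as $x$ increases. So each $-\partial_xM_{jj}$ is a probability density. It is a mixture of translates of $\ell$, with mean $(\log\mathbf X_t)_{jj}$. Since $\mathbf X_t$ and $\gamma(t)$ have the same spectrum, these densities sum to $\sum_k\ell(x-u_k(t))$.

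Write $\mathbf M=\mathbf I-e^x(\mathbf X_t+e^x\mathbf I)^{-1}$ and use $\partial_t\mathbf X_t=\frac12(\mathbf D\mathbf X_t+\mathbf X_t\mathbf D)$. This gives
$$\partial_t\mathbf M=\tfrac12(\mathbf{DM}+\mathbf{MD})-\mathbf{MDM}.$$
Taking diagonal entries,
$$(\partial_t+d_j\partial_x)M_{jj}=\sum_lM_{jl}^2(d_j-d_l). \tag{13}$$
On the other hand,
$$\partial_vm=-\frac1n\sum_j\delta_{d_j}(v)\sum_lM_{jl}^2(d_j-d_l).$$
Multiplying (13) by $\frac1n\delta_{d_j}(v)$, summing over $j$ and applying $-\partial_x$ yields (3).

Next, multiply (13) by $d_j/n$ and sum over $j$. The right-hand side becomes $\frac1n\sum_{d_j>d_l}M_{jl}^2(d_j-d_l)^2=\int m\,dv$. Integrating in $t$ and $x$ gives the formula for the mass, because
$$\int\partial_xM_{jj}\,dx=-1,\qquad \int\big(M_{jj}(1,x)-M_{jj}(0,x)\big)dx=(\log\mathbf X_1-\log\mathbf X_0)_{jj}.$$
Finally, $m=0$ if and only if $\mathbf M$ commutes with $\mathbf D$, that is, if and only if $\mathbf G^\top\mathbf G=\mathbf O^\top\mathbf K_1\mathbf O$ does. This says that $\mathbf K_1$ commutes with $\mathbf K_1^{-1/2}\mathbf K_2\mathbf K_1^{-1/2}$, or equivalently with $\mathbf K_2$. ∎

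**Proof of Theorem 6.2, (ii) ⇒ (i).** Take $(f,m)$ from Theorem 6.1, push both forward by $(x,v)\mapsto(x/L_i,v/L_i)$, and divide $m$ by $L_i^2$. This preserves (3). The rescaled velocities are uniformly bounded, and by the mass formula so are the masses of the rescaled measures $m$.

The blur now has width $1/L_i$. Hence the $(t,x)$-marginals of $f_t\,dt$ converge to $\rho_t\,dt$, and the measures $f_t\,dt$ are tight. Along a subsequence, they converge weakly and the measures $m$ converge vaguely. Equation (3) passes to the limit, and disintegration in $t$ gives the required family $f_t$. ∎

**Proof of Theorem 6.2, (i) ⇒ (ii).** Let every $\rho_t$ be supported in $[-R,R]$, and fix a small $\epsilon>0$. We approximate $(\rho_t)$ by an exchange system and then apply Lemma A.2.

*Step 1: smoothing.* Convolve $f$ and $m$ in $x$ with $\ell_\epsilon(x)=\ell(x/\epsilon)/\epsilon$, and in $t$ with a smooth probability density supported in $(-\epsilon,\epsilon)$. Equation (3) then holds for $t\in[\epsilon,1-\epsilon]$. There, the new position marginal differs from $\rho_t$ by $o(1)$ in $W_1$ as $\epsilon\to0$, uniformly in $t$.

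Let $w_1<\dots<w_r$ be a shortest list of consecutive points of $\epsilon\mathbb Z$ with $[-V,V]\subset[w_1,w_r]$. Put $\chi_1=1$ and $\chi_{r+1}=0$. For $2\le j\le r$, let $\chi_j(v)$ be smooth and nondecreasing, equal to $0$ below $w_{j-1}$ and to $1$ above $w_j$. Integrating in $v$, define the following smooth functions of $(t,x)$:
$$f_j=\int(\chi_j-\chi_{j+1})f,\qquad b_j=\int v\,(\chi_j-\chi_{j+1})f,\qquad m_j=\int\chi_j'\,m\ge0 .$$
Then $f_j\ge0$, $|b_j-w_jf_j|\le\epsilon f_j$ and $m_1=0$. Put $p_j(t,x)=\int_x^\infty f_j$. Testing (3) with $\chi_j$ and integrating over $(x,\infty)$ gives
$$\sum_{i\ge j}(\partial_tp_i-b_i)=m_j. \tag{14}$$
Letting $x\to-\infty$ shows that the mass of each $f_j$ is constant in $t$.

Thus $f_j(t,\cdot)$ is the convolution of $\ell_\epsilon$ with a measure of fixed mass on $[-R,R]$. Since $|\ell_\epsilon'|\le\ell_\epsilon/\epsilon$, we obtain, for all $s$, $t$ and $x$,
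$$|\partial_xb_j(s,x)|\le\frac V\epsilon f_j(s,x)\le\frac V\epsilon e^{2R/\epsilon}f_j(t,x). \tag{15}$$
Also, the $L^1(dx)$ norms of $\partial_tf_j$ and $\partial_xf_j$ are bounded by a constant $C_\epsilon$.

*Step 2: separating motion from exchanges.* Consider probability measures on $\mathbb R\times\{w_1,\dots,w_r\}$. Write $g\trianglelefteq g'$ if both marginals of $g$ and $g'$ agree, and $g$ gives no more mass than $g'$ to each quadrant $\{x>x_0,\ v>w\}$.

For two measures with the same velocity marginal, let $d(g,g')$ be the least cost of transporting one to the other without changing velocities. It equals the sum over $j$ of the $L^1$ distances between the tail functions at velocity $w_j$. It bounds the $W_1$ distance between the position marginals. Free motion for time $h$, denoted by $T_h$, preserves $d$.

Divide $[\epsilon,1-\epsilon]$ by points $t_a=\epsilon+ah$, with $h\le\epsilon$. Let $f^a$ and $g^a$ have the following densities at velocity $w_j$:
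$$f_j(t_a,\cdot)\qquad\text{and}\qquad f_j(t_a,\cdot)-\int_0^h\partial_xb_j(t_a+s,\cdot)\,ds .$$
For small $h$, the second density is nonnegative by (15). Integrating (14) over $[t_a,t_{a+1}]$ shows that $g^a\trianglelefteq f^{a+1}$. Moreover,
$$d(T_hf^a,g^a)=\sum_j\int\Big|\int_0^h\big(w_jf_j(t_a,x-sw_j)-b_j(t_a+s,x)\big)ds\Big|\,dx\le\epsilon h+C'_\epsilon h^2 .$$
We fix $h$ so small that this is at most $2\epsilon h$.

*Step 3: finitely many particles.* Apply one nondecreasing map with finite range to the position variable of all the measures $f^a$ and $g^a$. This preserves $\trianglelefteq$, and the map can be chosen to move these finitely many measures arbitrarily little in $d$.

The masses of the resulting atoms satisfy a finite system of linear equalities and inequalities with integer coefficients. This system expresses nonnegativity, total mass one, a common velocity marginal, and $g^a\trianglelefteq f^{a+1}$. Its rational solutions are dense among its solutions. We may therefore assume that all these measures are empirical measures of $n$ particles, for one $n$, that their position marginals have moved by at most $\epsilon$, and that
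$$g^a\trianglelefteq f^{a+1},\qquad d(T_hf^a,g^a)\le3\epsilon h. \tag{16}$$

List the particles of $g^a$ and of $f^{a+1}$ by decreasing position. Break ties by increasing velocity in $g^a$, and by decreasing velocity in $f^{a+1}$. The counts $N_{k,w}$ of the two velocity lists are ordered at the ends of each block of ties, by the quadrant inequalities. Inside a block, the first count is convex in $k$ and the second is concave, so they are ordered there too. By Lemma A.1, finitely many exchanges turn $g^a$ into $f^{a+1}$.

*Step 4: tracking.* Suppose that two configurations are matched particle by particle, with equal velocities, and that an exchange is performed in the first. Perform the matching exchange in the second if it is allowed, and do nothing otherwise. In either case, the faster particle of the pair ends up weakly above the slower one in both configurations. The same two pairs of positions are now matched monotonically, so the cost of the matching has not increased.

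Let $z^0$ be $f^0$ with its positions clipped to $[-R,R]$, so that $d(z^0,f^0)=O(\epsilon)$. Given $z^a$, match $T_hz^a$ optimally with $g^a$, and follow the exchanges from $g^a$ to $f^{a+1}$ by the rule above. Call the result $z^{a+1}$. By (16),
$$d(z^{a+1},f^{a+1})\le d(T_hz^a,g^a)\le d(z^a,f^a)+3\epsilon h .$$
Thus $d(z^a,f^a)=O(\epsilon)$ for all $a$.

Extend this system to $[0,1]$ by free motion. Its sorted positions move at speed at most $V+1$, so they are bounded by $R+V+1$. Its position distribution is within $o(1)$ of $\rho_t$ as $\epsilon\to0$, uniformly in $t$.

*Step 5: realization.* Omit the exchanges between particles at equal positions, which have no effect. The remaining exchanges are allowed by strict inequalities. We can therefore move them to distinct times, keeping their order, with an arbitrarily small change in the sorted positions.

Now multiply all positions and velocities by $L$. For large $L$, Lemma A.2 applies, and its error does not depend on $L$. Choose $\epsilon_i\to0$, and for each $i$ choose $L_i\ge i$ so large that this error is at most $\epsilon_iL_i$. The endpoints of the resulting geodesic paths satisfy (ii). ∎
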